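# Minimax-Optimal Learning of Adherence-Aware Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that advises a human has to learn how often its advice will be followed. Chen, Li, Sun and Wang (2024) modeled this task as an episodic decision process with $S$ states, $A$ actions, horizon $H$, known time-dependent dynamics and an unknown adherence level. They proved a PAC bound of $\tilde O(H^2S^2A/\epsilon^2)$ episodes. This paper shows that $O(H^2SA\log(1/\delta)/\epsilon^2)$ episodes suffice for every $\epsilon\in(0,1]$, with no hidden logarithm and no burn-in term. A lower bound matches this rate up to an absolute constant once $H$ is at least of order $\log_A S$. We also give a uniform-PAC algorithm that needs no target accuracy, and a method that meets every advice budget without constraint violation.

## 1 Introduction

In assisted driving or clinical decision support, a machine recommends and a human acts. The value of a recommendation depends on the human's **adherence level**, the probability that the recommendation is adopted. The machine can estimate this probability only by advising a real person, so it matters how many episodes the estimation takes.

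Two features make that number hard to determine. First, the adherence level is the same at every time step, while the environment and the human's default behavior are not. A generic reinforcement learning (RL) method therefore relearns the same parameters $H$ times. Second, one piece of advice may be given anywhere from zero to $H$ times in an episode, and the achievable frequencies depend on the unknown parameters. The machine does not know in advance how much data each parameter deserves.

We handle both features with a three-stage algorithm. It finds a suitable scale for each parameter, collects fresh data at that scale, and then acts greedily in a pessimistic model while continuing to update its estimates.

### 1.1 Related Work

**Adherence-aware advice.** The model is due to Chen et al. (2024), who build on the adherence model of Grand-Clément and Pauphilet (2022) and the lazy MDPs of Jacq et al. (2022). Their Theorem 1 bounds the number of non-$\epsilon$-optimal episodes by $\tilde O(H^2S^2A\log(1/\delta)/\epsilon^2)$. We know of no later improvement specific to this model and no earlier lower bound for it.

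**Theoretical reinforcement learning.** For general time-dependent MDPs, Zhang et al. (2024) obtain sample complexity $\tilde O(H^3SA/\epsilon^2)$ without burn-in. Zamir et al. (2026) remove the extra logarithms when $\epsilon\le 1/(S\log^2(eHSA))$ and $\delta\ge e^{-SAH}$. The factor $H^3$ is unavoidable in that generality (Domingues et al., 2021). Horizon-free tabular bounds (Zhang et al., 2021) need time-independent transitions. Bounds for linear mixture models (Zhou and Gu, 2022) are quadratic in the number of parameters, which is $SA$ here.

**Techniques we build on.** Designing an exploration policy, drawing fresh samples and planning pessimistically is the scheme of Li et al. (2024) and Ridel and Cohen (2026). Chen and Zhang (2026) replay recorded policies and shrink continuation values by count-dependent factors, which is close to our replay stage and our alarm. Zamir et al. (2026) replace a union bound by an occupancy-weighted account of failed optimism, as we do. In bandits, the logarithm of the number of arms can be removed by median elimination (Even-Dar et al., 2006) or by exploring first and then being greedy (Li et al., 2023). Our last stage extends the second idea. Lemma 1 is a truncated form of the Hellinger chain rule of Jayram (2009) and Foster et al. (2024), which Zhuo and Nagarajan (2026) also use to analyze adaptive policies.

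We make two contributions.

First, we determine the sample complexity of learning with unknown adherence up to an absolute constant. The upper bound improves the better of $\tilde O(H^2S^2A/\epsilon^2)$ and $\tilde O(H^3SA/\epsilon^2)$ by a factor $\min\{S,H\}$ and removes every logarithm except $\log(1/\delta)$.

Second, at the price of logarithmic factors, we extend the guarantee to all accuracies at once and, separately, to all advice penalties and budgets at once.

## 2 Model Setup

A human acts in an episodic MDP $(\mathcal S,\mathcal A,H,p,r)$ with $S$ states, $A\ge2$ actions and initial state $s_1$. The transitions $p_h(\cdot|s,a)$, the rewards $r_h(s,a)\in[0,1]$ and the human's default policy $\pi^{\mathtt H}_h(\cdot|s)$ may all depend on $h$. At each step the machine either advises an action or defers.

**Definition 1.** *The adherence level $\theta(s,a)\in[0,1]$ is the probability that the human plays $a$ when advised to do so in state $s$.*

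Given the machine's choice $a^{\mathtt M}$, the human plays $a$ with probability

$$
\begin{cases}
\pi_h^{\mathtt H}(a|s), & a^{\mathtt M}=\text{defer},\\
\theta(s,a^{\mathtt M}), & a=a^{\mathtt M},\\
(1-\theta(s,a^{\mathtt M}))\,\dfrac{\pi_h^{\mathtt H}(a|s)}{1-\pi_h^{\mathtt H}(a^{\mathtt M}|s)}, & \text{otherwise.}
\end{cases}
$$

If the denominator vanishes, the fraction may be replaced by any known distribution on the other actions. The machine observes the human's action, so each advice reveals one Bernoulli outcome.

**The machine's MDP.** We call $i=(s,a)$ a *pair*, and write $d=SA$ and $\theta_i=\theta(s,a)$. Let $N_i$ be the number of steps in an episode at which the machine advises $a$ in state $s$, so that $\sum_iN_i\le H$. Let $\mathbb E^\pi_\vartheta$ and $V^\pi_\vartheta$ denote the expectation and the expected total reward under machine policy $\pi$ and adherence level $\vartheta$. We drop the subscript when $\vartheta=\theta$. The class $\Pi$ of deterministic Markov policies contains an optimal policy. We fix one, $\pi^*$, and call its value $V^*$.

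**Total reward.** Let $R\in(0,H]$ be a known bound on the total reward of any trajectory that is possible under some sequence of human actions. One can always take $R=H$.

## 3 The learning problem

We work in environment $\mathcal E_1$ of Chen et al. (2024): $p$, $r$ and $\pi^{\mathtt H}$ are known and $\theta$ is unknown. Their fully unknown environment $\mathcal E_2$ is not treated here.

An episode is an *$\epsilon$-mistake* if its policy satisfies $V^*-V^\pi>\epsilon$. The goal is a bound on the number of mistakes that holds with probability $1-\delta$.

### 3.1 Main Results

**Theorem 1 (upper bound, informal).** For $\epsilon\le1$ and $\delta\le1/2$, Algorithm 1 makes $O(H^2SA\log(1/\delta)/\epsilon^2)$ mistakes over an unlimited number of episodes.

**Theorem 2 (lower bound, informal).** If $H$ is at least of order $\log_AS$, no algorithm has a mistake bound of smaller order.

Thus the minimax rate is $\Theta(H^2SA\log(1/\delta)/\epsilon^2)$. This is the rate for finding an $\epsilon$-good arm among $SA$ arms with rewards in $[0,H]$. Algorithm 1 takes $\epsilon$ as an input, whereas the algorithm of Chen et al. takes the number of episodes. The next result needs neither.

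**Theorem 3 (unknown accuracy, informal).** Algorithm 2 makes $\tilde O(H^2SA/\epsilon^2)$ mistakes, simultaneously for all $\epsilon$.

**Theorem 4 (pertinent advice, informal).** After $O(H^2SA\log(SA/\delta)/\epsilon^2)$ episodes, the machine can produce an $\epsilon$-optimal policy for every advice penalty, and an exactly feasible $\epsilon$-optimal policy for every advice budget.

The upper bounds hold for all $\theta\in[0,1]^d$. In particular, they do not need the condition $\theta(s,a)\ge\pi_h^{\mathtt H}(a|s)$ used in the monotonicity proof of Chen et al.

## 4 Algorithms and Analyses

Throughout, $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. All proofs are in Appendix A.

### 4.1 A minimax-optimal algorithm for $\mathcal E_1$

**Optimistic planning.** Let
$$\rho(x,y)=1-\sqrt{xy}-\sqrt{(1-x)(1-y)}$$
be the squared Hellinger distance between two Bernoulli laws. For a parameter $\ell\ge1$, put
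$$b(0)=1,\qquad b(n)=\min\{1,(\ell+\log n)/n\}.$$
A pair with $n$ observations and empirical frequency $\hat\theta_i$ has the confidence interval $\{x\in[0,1]:\rho(\hat\theta_i,x)\le b(n)\}$. When $n=0$, the estimate is arbitrary and the interval is $[0,1]$.

To *plan optimistically* for a function $f$ of the trajectory is to maximize $\mathbb E^\pi_\vartheta f$ over $\pi\in\Pi$ and over time-dependent levels $\vartheta_{h,i}$ in the current intervals, as in extended value iteration (Jaksch et al., 2010).

**The alarm.** Given rates $c\in(0,1]^d$, imagine that just before each advice at pair $i$ an alarm rings independently with probability $c_i$. Only the first ring matters. Given the trajectory, the probability of a ring is $F_c=1-\prod_i(1-c_i)^{N_i}$, and
$$
\tfrac12\min\Big\{1,\sum_ic_iN_i\Big\}\le F_c\le\min\Big\{1,\sum_ic_iN_i\Big\}.\tag{1}
$$
Write $\alpha_\vartheta(\pi,c)=\mathbb E^\pi_\vartheta F_c$. The *pessimistic value* of $\pi$ is
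$$
U^\pi_\vartheta=\mathbb E^\pi_\vartheta\Big[\frac{\text{reward collected before the alarm}}{R}-\mathbb I\{\text{the alarm rings}\}\Big].
$$
In Algorithm 1 the alarm is only a planning device and never interrupts a real episode.

For $\eta\in(0,1/4]$ and $\delta\in(0,1)$, set
$$
L=\log\frac4\delta,\qquad \Lambda=\log\frac H\eta,\qquad \ell=L+\Lambda,\qquad G=64\ell\Lambda,
$$
$$
K=\Big\lceil\frac{dG}\eta\Big\rceil,\qquad \kappa=\frac{2G}K,\qquad B=\Big\lceil\frac{32L}{\eta G}\Big\rceil,\qquad M=\Big\lceil\frac d{\eta^2}\Big\rceil,\qquad \bar m=\Big\lceil\frac H\eta\Big\rceil .
$$
Note that $L,\Lambda\ge1$ and $\kappa\le1$.

**Algorithm 1: Scale, Replay, Greedy** (inputs $\eta,\delta$)

*Stage 1: Finding the scales.*

1. Set $y_i^1=0$ for all $i$. For $t=1,\dots,K$, put $c_i^t=e^{-y_i^t}$ and plan optimistically for $F_{c^t}$. Play the resulting policy, observe the counts $N_i^t$, update the intervals, and set
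$$y_i^{t+1}=\big(y_i^t+\min\{1,c_i^tN_i^t\}-\kappa\big)_+ .$$
2. Let $m_i$ be the smallest $m\in\{1,\dots,\bar m\}$ with $\sum_{t\le K}\min\{1,N_i^t/m\}\le G$. If there is none, let $m_i=\bar m$.

*Stage 2: Replay.*

3. Discard the adherence observations. Play each of the $K$ policies from Stage 1 another $B$ times.
4. Call $i$ *ready* if $m_i\ge2$ and the replay produced at least $\nu_i=\lceil m_iL/\eta\rceil$ observations of $i$. Fix $c_i=1/m_i$ for ready pairs and $c_i=1$ for the others.

*Stage 3: Greedy correction.*

5. For $t=1,\dots,M$, let $\hat\theta^t$ be the empirical frequencies from Stage 2 and the earlier episodes of Stage 3. Play $\pi^t\in\arg\max_{\pi\in\Pi}U^\pi_{\hat\theta^t}$.
6. Draw $\tau$ uniformly from $\{1,\dots,M\}$. Return $\pi^\tau$ and use it in all later episodes.

Each planning step is one backward induction. A Bellman backup is affine in the adherence level, so the optimistic choice is an endpoint of its interval.

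**Theorem 1.** *There is an absolute constant $C_0\ge4$ with the following property. Let $\epsilon\in(0,R]$, $\delta\in(0,1)$ and $\eta=\epsilon/(C_0R)$. Algorithm 1 returns a policy in $\Pi$ after a deterministic number*
$$
N\lesssim \frac{R^2SA}{\epsilon^2}\log\frac4\delta+\frac{RSA}{\epsilon}\log\frac{eHR}{\epsilon}\log\frac{eHR}{\epsilon\delta}
$$
*of episodes. With probability at least $1-\delta$, this policy is $\epsilon$-optimal, and so at most $N$ episodes are ever $\epsilon$-mistakes. If $\epsilon\le 2R/\log^2(eH)$, the first term absorbs the second. In particular, for $R=H$ and every $\epsilon\in(0,1]$,*
$$
N\lesssim\frac{H^2SA}{\epsilon^2}\log\frac4\delta .
$$

Stage 1 absorbs all the logarithms in $H$ and $1/\eta$, and it can afford them because its length scales as $1/\eta$ rather than $1/\eta^2$. The proof also avoids a union bound over pairs, so some estimates may be badly wrong. Such errors are unlikely to lower the estimated value of the single policy $\pi^*$ by much. If they make another policy look too good, Stage 3 plays that policy and corrects them.

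### 4.2 A matching lower bound

**Theorem 2.** *Let $S\ge6$, $A\ge2$, $H\ge2\lceil\log_AS\rceil+2$, $0<\epsilon\le H/24$ and $0<\delta\le1/8$. There are $p$, $r$, $\pi^{\mathtt H}$ and a finite family of adherence levels, all satisfying $\theta(s,a)\ge\pi^{\mathtt H}_h(a|s)$, with the following property. Suppose that on every member of the family an algorithm makes at most $N$ $\epsilon$-mistakes in $T$ episodes with probability at least $1-\delta$. Then*
$$
2N+1\ge\min\Big\{T,\ \frac{H^2SA}{2304\,\epsilon^2}\log\frac1{4\delta}\Big\}.
$$

The algorithm may know $\epsilon$, $\delta$ and $T$, and may use randomized, history-dependent policies. The proof adapts the tree construction of Domingues et al. (2021) and the bandit lower bound of Mannor and Tsitsiklis (2004).

### 4.3 An algorithm for unknown accuracy

**Algorithm 2: Hellinger-UCB** (input $\delta$). Set $\ell=\log(4d/\delta)$. In every episode, plan optimistically for the total reward, play the resulting policy and update the intervals.

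Its guarantee is uniform-PAC in the sense of Dann et al. (2017).

**Theorem 3.** *With probability at least $1-\delta$, simultaneously for all $\epsilon\in(0,R]$, the number of $\epsilon$-mistakes in an infinite run of Algorithm 2 is*
$$
\lesssim\frac{R^2SA}{\epsilon^2}\log\frac{eHR}\epsilon\,\log\frac{eSAHR}{\epsilon\delta}.
$$

### 4.4 Pertinent advice

Let $J^\pi_\vartheta=\mathbb E^\pi_\vartheta\sum_iN_i$ be the expected amount of advice. Chen et al. propose two ways to limit it: maximize $V^\pi-\beta J^\pi$, or maximize $V^\pi$ subject to $J^\pi\le D$.

For $\pi\in\Pi$, the *guarded policy* $\pi^c$ follows $\pi$ and simulates the alarm. It defers from the step at which the alarm rings until the end of the episode.

**Theorem 4.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Run Stages 1 and 2 with confidence parameter $\delta/d$ and with $\eta$ a sufficiently small absolute multiple of $\epsilon/H$. This takes $O(H^2SA\log(4SA/\delta)/\epsilon^2)$ episodes. From these data one can construct policies such that, with probability at least $1-\delta$:*

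1. *For every $\beta>0$, the policy constructed for $\beta$ maximizes $V^\pi-\beta J^\pi$ to within $\epsilon$.*
2. *For every $D>0$, the policy constructed for $D$ satisfies $J^\pi\le D$ and is within $\epsilon$ of the best policy satisfying this constraint.*

*Each constructed policy is a guarded policy or a mixture of two guarded policies.*

In general constrained MDPs, exact feasibility costs a factor that grows as the inverse square of the Slater margin (Vaswani et al., 2022; Liu et al., 2026). That margin is $D$ here, yet the bound does not depend on $D$. The reason is that deferring is always free, so a policy that is optimal for penalty $\beta$ expects to advise at most $H/\beta$ more times from any state.

## A Proofs

Section A.1 collects three general tools. Sections A.2 to A.5 prove Theorems 1 to 4.

We generate the adherence outcomes of pair $i$ by reading an i.i.d. Bernoulli$(\theta_i)$ sequence in order. In Algorithm 1, Stage 1 reads one family of such sequences, and Stages 2 and 3 read an independent second family. We write $\mathbb E_t$ for expectation given the history before episode $t$, and $n_i^t$ for the number of observations of $i$ in use at that time.

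### A.1 General tools

Consider a finite rooted tree with two transition laws $P_v,Q_v$ on the children of each internal node $v$. They induce laws $P,Q$ on root-to-leaf paths. Let $\rho_v=1-\sum_{v'}\sqrt{P_v(v')Q_v(v')}$, and let $\Phi$ be the sum of $\rho_v$ along the path.

An episode under a fixed policy and two adherence levels $\theta,\vartheta$ has this form, with separate nodes for the alarm, the adherence outcome, the human's action and the transition. At an adherence node, $\rho_v=\rho(\theta_i,\vartheta_{h,i})$. At all other nodes, $\rho_v=0$.

**Lemma 1.** *Let $u=\mathbb E_P\min\{1,\Phi\}$. Then $\mathrm{TV}(P,Q)\le4\sqrt u$, and $\mathbb E_Qf\le2\mathbb E_Pf+32u$ for every path function $f$ with values in $[0,1]$.*

*Proof.* Let $\mathsf h^2=1-\sum_{\text{paths}}\sqrt{PQ}$. We use the standard bound $\mathrm{TV}\le\sqrt2\,\mathsf h$ and the following consequence of the triangle inequality in $\ell_2$:
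$$
\sqrt{\mathbb E_Qf}\le\sqrt{\mathbb E_Pf}+\sqrt2\,\mathsf h\qquad(0\le f\le1).\tag{2}
$$
It therefore suffices to prove $\mathsf h^2\le8u$.

Let $\omega(v)$ be the geometric mean of the probabilities of reaching $v$ under $P$ and $Q$. The weights of the children of $v$ sum to $\omega(v)(1-\rho_v)$.

On each path, find the first node at which the running sum of $\rho_v$, including that node, exceeds $1$. If there is one, cut the tree there and make that node a leaf. Let $\mathsf h'$ and $\Phi'$ refer to the cut tree, so that $\Phi'\le\min\{1,\Phi\}$. Telescoping, Cauchy–Schwarz and (2) give
$$
\mathsf h'^2=\sum_{v\text{ internal in the cut tree}}\omega(v)\rho_v\le\sqrt{\mathbb E_P\Phi'\,\mathbb E_Q\Phi'}\le u+\sqrt{2u}\,\mathsf h'\le2u+\tfrac12\mathsf h'^2 .
$$
Hence $\mathsf h'^2\le4u$. Since $P(\text{cut})\le u$, inequality (2) on the cut tree gives $\sqrt{Q(\text{cut})}\le(1+2\sqrt2)\sqrt u\le4\sqrt u$. Finally,
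$$
\mathsf h^2\le\mathsf h'^2+\sum_{v\text{ cut}}\omega(v)\le4u+\sqrt{P(\text{cut})\,Q(\text{cut})}\le8u.\qquad\blacksquare
$$

The next lemma records two standard facts.

**Lemma 2.** *Let $x>0$.*

*(a) If $\hat q_k$ is the mean of the first $k$ terms of an i.i.d. Bernoulli$(q)$ sequence, then $\Pr(\sup_{k\ge n}\rho(\hat q_k,q)>x)\le2e^{-2nx}$ for all $n\ge1$.*

*(b) For an adapted sequence $\xi_t\in[0,1]$, each of the following holds for all $n$ simultaneously with probability at least $1-e^{-x}$:*
$$
\sum_{t\le n}\mathbb E_t\xi_t\le2\sum_{t\le n}\xi_t+2x,\qquad\qquad\sum_{t\le n}\xi_t\le2\sum_{t\le n}\mathbb E_t\xi_t+x .
$$

*Proof.* (a) We may assume $0<q<1$. The Bernoulli relative entropy satisfies $\mathrm{kl}\ge2\rho$. An upward deviation with $\rho>x$ is therefore either impossible or forces $\hat q_k\ge z$, where $z\in(q,1)$ solves $\mathrm{kl}(z,q)=2x$. In that case the likelihood ratio of Bernoulli$(z)$ to Bernoulli$(q)$ after $k$ terms is at least $e^{2kx}$. Ville's inequality bounds the probability that this happens for some $k\ge n$ by $e^{-2nx}$. Downward deviations are symmetric.

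(b) On $[0,1]$ we have $e^{-\xi}\le1-\xi/2$ and $e^\xi\le1+2\xi$. Apply Ville's inequality to the supermartingales $\exp\sum_t(\mathbb E_t\xi_t/2-\xi_t)$ and $\exp\sum_t(\xi_t-2\mathbb E_t\xi_t)$. $\blacksquare$

**Lemma 3.** *For any set $\mathcal T$ of $k$ episodes of Stage 1 or of Algorithm 2,*
$$
\sum_{t\in\mathcal T}\min\Big\{1,\sum_iN_i^tb(n_i^t)\Big\}\le3d(2\ell+\lambda)\lambda,\qquad\text{where }\lambda=\log\Big(e+\frac{kH}{d\ell}\Big).
$$

*Proof.* The function $b$ is nonincreasing, so we may let $n_i^t$ count only the observations made within $\mathcal T$. Let $k_i$ be their final number and $z_i=\log(e+k_i/\ell)$.

For $1\le n\le k_i$ we have $\log n\le\ell+z_i$. Treating $n\le\ell$ and $n>\ell$ separately gives $b(n)\le2(2\ell+z_i)/(n+\ell)$ for $0\le n\le k_i$. Since $\min\{1,x\}\le\frac32\log(1+x)$,
$$
\min\{1,N_i^tb(n_i^t)\}\le3(2\ell+z_i)\log\frac{n_i^t+N_i^t+\ell}{n_i^t+\ell}.
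$$
The sum over $t\in\mathcal T$ telescopes to at most $3(2\ell+z_i)z_i$. Now sum over $i$, using $\sum_ik_i\le kH$ and the concavity of $\log(e+x)$ and $\log^2(e+x)$ on $x\ge0$. $\blacksquare$

### A.2 Supplementary Materials for Algorithm 1

#### A.2.1 Algorithm Analysis

Put $c_i^\circ=1/m_i$ for every pair. These rates depend only on Stage 1, and the final rates satisfy $c\ge c^\circ$. The first lemma is deterministic and describes the update of $y^t$.

**Lemma 4.** *(a) $\sum_{t\le K}\sum_i\min\{1,c_i^tN_i^t\}\lesssim dG$.*

*(b) On every trajectory, $F_{c^\circ}\le\eta+\frac{4e^2}K\sum_{t\le K}F_{c^t}$.*

The second lemma says that the final alarm is rare for any policy that seldom uses a random exceptional set of pairs.

**Lemma 5.** *There is a random set $\mathcal B$ of pairs with $\Pr(i\in\mathcal B)\le6e^{-2L}\eta/H$ for every $i$ such that, with probability at least $1-5e^{-2L}$,*
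$$
\alpha(\pi,c)\lesssim\eta+\sum_{i\in\mathcal B}\mathbb E^\pi N_i\qquad\text{for all }\pi\in\Pi .
$$

Let $w_i(\pi,c)$ be the expected number of times $\pi$ advises at pair $i$ before the alarm, not counting a step at which the alarm rings. Given the trajectory, the $k$-th advice at $i$ is counted with probability at most $(1-c_i)^k$. Also, $\alpha(\pi,c)$ is the sum over $i$ of $c_i$ times the expected number of alarm checks at $i$ up to and including the first ring. Therefore
$$
\sum_ic_iw_i(\pi,c)\le\alpha(\pi,c),\qquad w_i(\pi,c)\le\mathbb E^\pi\min\{N_i,1/c_i\},\qquad w_i(\pi,c)=0\ \text{ if }c_i=1.\tag{3}
$$
Increasing $c$ can only decrease $w_i$ and increase $\alpha$. The same facts hold under any adherence level.

We prove Theorem 1 first and the two lemmas afterwards.

#### A.2.2 Proof of Theorem 1

**Step 1: the gap of a greedy policy.** For an episode $t$ of Stage 3, define
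$$
g_i^t=\big(\rho(\hat\theta_i^t,\theta_i)-\eta/m_i\big)_+,\qquad x_t(\pi)=\sum_{i\text{ ready}}w_i(\pi,c)\,g_i^t .
$$
Apply Lemma 1 to the episode stopped at the alarm, with $P$ given by $\theta$ and $Q$ by $\hat\theta^t$. By (3), $\mathbb E_P\Phi\le\eta\,\alpha(\pi,c)+x_t(\pi)$. The payoff defining $U$ lies in $[-1,1]$, so
$$
|U^\pi_{\hat\theta^t}-U^\pi_\theta|\le8\sqrt{\eta\,\alpha(\pi,c)+x_t(\pi)}\le\alpha(\pi,c)+16\eta+8\sqrt{x_t(\pi)} .
$$
By the definition of $U$,
$$V^\pi/R-2\alpha(\pi,c)\le U_\theta^\pi\le V^\pi/R-\alpha(\pi,c).$$
Combine these bounds with $U^{\pi^t}_{\hat\theta^t}\ge U^{\pi^*}_{\hat\theta^t}$. The alarm probability of $\pi^t$ cancels, leaving
$$
\frac{V^*-V^{\pi^t}}R\le3\alpha(\pi^*,c)+32\eta+8\sqrt{x_t(\pi^*)}+8\sqrt{x_t(\pi^t)} .\tag{4}
$$

**Step 2: the alarm probability of $\pi^*$.** The policy $\pi^*$ does not depend on the data, and $\sum_iN_i\le H$. Hence $\sum_{i\in\mathcal B}\mathbb E^{\pi^*}N_i$ has mean at most $6e^{-2L}\eta$. By Markov's inequality and Lemma 5, except with probability $11e^{-2L}$,
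$$
\alpha(\pi^*,c^\circ)\le\alpha(\pi^*,c)\lesssim\eta .\tag{5}
$$

**Step 3: the estimation error along $\pi^*$.** Condition on Stage 1. This fixes $m_i$, $\nu_i$ and $c^\circ$, and leaves the second family of sequences i.i.d. Let $\hat\theta_{i,k}$ be the mean of the first $k$ terms of the second sequence of pair $i$, and put
$$
E_i(n)=\sup_{k\ge n}\big(\rho(\hat\theta_{i,k},\theta_i)-\eta/m_i\big)_+ .
$$
Integrating Lemma 2(a) over $x\ge\eta/m_i$ gives
$$
\mathbb E\,E_i(n)\le e^{-2n\eta/m_i}/n .\tag{6}
$$
Ready pairs have $n_i^t\ge\nu_i$ throughout Stage 3. So for every $t$,
$$x_t(\pi^*)\le\bar x:=\sum_iw_i(\pi^*,c^\circ)E_i(\nu_i).$$
The weights in $\bar x$ are fixed by the conditioning, and (6) gives $\mathbb E\,E_i(\nu_i)\le e^{-2L}\eta c_i^\circ$. By (3), $\mathbb E\bar x\le e^{-2L}\eta\,\alpha(\pi^*,c^\circ)$. Thus, except with probability $e^{-2L}$,
$$
x_t(\pi^*)\le\eta\,\alpha(\pi^*,c^\circ)\qquad\text{for all }t.\tag{7}
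$$

**Step 4: the estimation error along the played policies.** Keep the conditioning. The set of ready pairs and the numbers $g_i^t$ are determined before episode $t$. By (3) and the tower property,
$$
\mathbb E\sum_{t\le M}x_t(\pi^t)\le\mathbb E\sum_{i\text{ ready}}\sum_{t\le M}\min\{N_i^t,m_i\}\,g_i^t .
$$
Fix a ready pair $i$ and an integer $j\ge0$, and consider the episodes with $n_i^t\in[2^j\nu_i,2^{j+1}\nu_i)$. In each of them, $g_i^t\le E_i(2^j\nu_i)$. Apart from the last one, their counts $N_i^t$ sum to at most $2^j\nu_i$. The last one has $\min\{N_i^t,m_i\}\le m_i\le\nu_i$. Extending the sum to all pairs and using (6),
$$
\mathbb E\sum_{t\le M}x_t(\pi^t)\le\sum_i\sum_{j\ge0}2^{j+1}\nu_i\,\mathbb E\,E_i(2^j\nu_i)\le2d\sum_{j\ge0}e^{-2^{j+1}L}\le4de^{-2L}.
$$
Since $\tau$ is uniform and $M\ge d/\eta^2$, Markov's inequality shows that, except with probability $4e^{-2L}$,
$$
x_\tau(\pi^\tau)\le\eta^2 .\tag{8}
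$$

**Step 5: conclusion.** The total failure probability is at most $16e^{-2L}=\delta^2\le\delta$. Substituting (5), (7) and (8) into (4) gives $V^*-V^{\pi^\tau}\le C_0\eta R$ for an absolute constant $C_0\ge4$.

Since $K\le2dG/\eta$, the number of episodes is
$$
K+BK+M\le\frac{4dG}\eta+\frac{64dL}{\eta^2}+\frac{2d}{\eta^2}\lesssim\frac{dL}{\eta^2}+\frac{d\Lambda(L+\Lambda)}\eta .
$$
With $\eta=\epsilon/(C_0R)$, this is the stated bound.

If $\epsilon\le2R/\log^2(eH)$, then $\Lambda^2\le2\log^2H+2\log^2(1/\eta)\lesssim1/\eta$, and so $\Lambda(L+\Lambda)\le2L\Lambda^2\lesssim L/\eta$. Finally, $2H/\log^2(eH)\ge1$ for all $H\ge1$, which covers the case $R=H$, $\epsilon\le1$. $\blacksquare$

#### A.2.3 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* (a) Write $a_i^t=\min\{1,c_i^tN_i^t\}$. The update gives
$$\sum_{t\le K}a_i^t\le\kappa K+y_i^{K+1}=2G+y_i^{K+1}.$$
It also gives $e^{y_i^{t+1}}\le e^{y_i^t}(1+2a_i^t)\le e^{y_i^t}+2N_i^t$, so $\sum_ie^{y_i^{K+1}}\le d+2HK$. By Jensen's inequality,
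$$
\sum_iy_i^{K+1}\le d\log(1+2HK/d)\le d\log(1+4HG/\eta)\lesssim dG .
$$

(b) Fix a pair with $m_i<\bar m$, so that $\sum_t\min\{1,N_i^t/m_i\}\le G$. Let $\psi_t=(y_i^t-\log m_i-1)_+$. We claim that
$$
\psi_{t+1}\le\psi_t+\min\{1,N_i^t/m_i\}-\kappa\,\mathbb I\{\psi_t\ge1\}.
$$
If $y_i^t\le\log m_i$, then $\psi_t=\psi_{t+1}=0$ and the claim holds. Otherwise $c_i^t\le1/m_i$, so $\psi_{t+1}\le(\psi_t+\min\{1,N_i^t/m_i\}-\kappa)_+$, and the claim follows from $\kappa\le1$.

Summing the claim from $\psi_1=0$ shows that $\psi_t\ge1$ for at most $G/\kappa=K/2$ values of $t\le K$. Hence $c_i^t\ge e^{-2}/m_i$ in at least half of the episodes.

Now take any trajectory, with counts $N_i$, and set
$$
X=\sum_{i:\,m_i<\bar m}\frac{N_i}{m_i},\qquad X_t=\sum_{i:\,m_i<\bar m}\frac{N_i}{m_i}\,\mathbb I\{c_i^t\ge e^{-2}/m_i\}.
$$
Then $X_t\le X$ and $\frac1K\sum_tX_t\ge X/2$. By (1),
$$
\frac1K\sum_tF_{c^t}\ge\frac1{2e^2K}\sum_t\min\{1,X_t\}\ge\frac1{2e^2K}\sum_t\frac{X_t}{\max\{1,X\}}\ge\frac{\min\{1,X\}}{4e^2}.
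$$
Pairs with $m_i=\bar m$ contribute at most $H/\bar m\le\eta$ to $\sum_ic_i^\circ N_i$. So (1) gives $F_{c^\circ}\le\eta+\min\{1,X\}$, which completes the proof. $\blacksquare$

*Proof of Lemma 5.*

**The exceptional pairs.** Let $Y_i$ be the number of $n\ge1$ for which the interval built from the first $n$ terms of the Stage 1 sequence of pair $i$ misses $\theta_i$. By Lemma 2(a),
$$
\mathbb EY_i\le\sum_{n\ge1}2e^{-2\ell}n^{-2}\le4e^{-2\ell}=4e^{-2L}(\eta/H)^2 .
$$
Call $i$ *short* if $m_i\ge2$ but $i$ is not ready. Let $\mathcal B$ consist of the short pairs and the pairs with $Y_i\ge1$.

To bound the probability that $i$ is short, let $\mu(m)=\sum_{t\le K}\mathbb E_t\min\{1,N_i^t/m\}$. By Lemma 2(b), except with probability $\bar me^{-G/4}$,
$$
\sum_{t\le K}\min\{1,N_i^t/m\}\le2\mu(m)+G/4\qquad\text{for all }m\in\{1,\dots,\bar m\}.
$$
If $m_i\ge2$, the left side exceeds $G$ at $m=m_i-1$, and therefore exceeds $G/2$ at $m=m_i$. So $\mu(m_i)\ge G/8$.

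Condition on such an outcome of Stage 1. The sum of $\min\{1,N_i/m_i\}$ over the replay episodes has mean $B\mu(m_i)\ge BG/8$. Lemma 2(b) with $x=BG/32$ shows that this sum is at least $BG/32\ge L/\eta$, except with probability $e^{-G/32}$. In that case $i$ has at least $m_iL/\eta$ observations and is ready. Because $G/32\ge2\ell$ and $\bar m+1\le2H/\eta$,
$$
\Pr(i\text{ is short})\le(\bar m+1)e^{-2\ell}\le2e^{-2L}\eta/H .
$$
Together with the bound on $\mathbb EY_i$, this gives $\Pr(i\in\mathcal B)\le6e^{-2L}\eta/H$.

**The optimistic values are small on average.** Let $\tilde\alpha_t$ be the optimistic value in episode $t$ of Stage 1. Let $\Phi_t$ be the path sum between $\theta$ and the optimistic adherence levels along that episode, and let $F_t$ be the value of $F_{c^t}$ on it. By Lemma 1,
$$\tilde\alpha_t\le\mathbb E_t\big[2F_t+32\min\{1,\Phi_t\}\big].$$
Apply Lemma 2(b) with $x=2L$ to the bracket divided by $34$. Except with probability $e^{-2L}$,
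$$
\sum_t\tilde\alpha_t\lesssim\sum_tF_t+\sum_t\min\{1,\Phi_t\}+L .
$$
By (1) and Lemma 4(a), $\sum_tF_t\lesssim dG$.

By Markov's inequality, $\sum_iY_i\le d$ except with probability $4e^{-2L}$. At most $\sum_iY_i$ episodes advise at a pair whose current interval misses, because each such episode moves a count past one of its missing values. In every other episode, the triangle inequality for $\sqrt\rho$ gives $\Phi_t\le4\sum_iN_i^tb(n_i^t)$. Lemma 3 applies with $\lambda\le\log(e+128\Lambda H/\eta)\lesssim\Lambda\le\ell$, and yields
$$\sum_t\min\{1,\Phi_t\}\lesssim d+d\ell\Lambda\lesssim dG.$$
Hence, except with probability $5e^{-2L}$,
$$
\frac1K\sum_t\tilde\alpha_t\lesssim\frac{dG}K\le\eta .\tag{9}
$$

**Comparison with any policy.** Fix the outcome of the experiment and any $\pi\in\Pi$, and put $\zeta=\sum_{i\in\mathcal B}\mathbb E^\pi N_i$. In episode $t$ the optimistic planner could have chosen an adherence level that agrees with $\theta$ outside $\mathcal B$. Fresh trajectories of $\pi$ under that level and under $\theta$ can be coupled until the first advice at a pair in $\mathcal B$. So $\alpha(\pi,c^t)\le\tilde\alpha_t+\zeta$.

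Lemma 4(b) and (9) now give $\alpha(\pi,c^\circ)\lesssim\eta+\zeta$. The rates $c$ and $c^\circ$ differ only on short pairs, so $\alpha(\pi,c)\le\alpha(\pi,c^\circ)+\zeta$. $\blacksquare$

### A.3 Proof of Theorem 2

**The instances.** Two states are absorbing, one *good* and one *bad*. The other $S-2$ states form an $A$-ary tree rooted at $s_1$ and filled in breadth-first order. Its depth is at most $k_0=\lceil\log_AS\rceil$. It has $\lceil(S-3)/A\rceil\le(S-2)/2$ internal nodes, and hence at least $(S-2)/2$ leaves.

At an internal node, each action leads to the corresponding child, or to the first child if that child is absent. At a leaf, action $0$ leads to the bad state and every other action leads to the good state. The reward is $1$ in the good state at steps $h\ge k_0+2$, and $0$ otherwise. Reaching the good state is thus worth $H-k_0-1\ge H/2$.

At a leaf, the human plays $0$ with probability $3/4$ and is otherwise uniform. Elsewhere the human is uniform. An *arm* is a pair $(s,a)$ with $s$ a leaf and $a\ne0$. The number of arms is at least $(S-2)(A-1)/2\ge SA/6\ge2$.

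Let $\gamma=6\epsilon/H\le1/4$. In the base instance, $\theta=1/2$ on arms and $\theta=1$ on all other pairs. Instance $j$ raises the adherence level of arm $j$ to $1/2+\gamma$. All instances satisfy $\theta\ge\pi^{\mathtt H}$.

**Good policies must use arm $j$.** A human who rejects the advice of an arm reaches the good state with probability $(A-2)/(4A-5)\le1/4$. So in instance $j$, arm $j$ reaches the good state with probability at least $3\gamma/4$ higher than any other choice at a leaf, including deferring. A policy that uses arm $j$ with probability at most $1/2$ therefore loses at least $3\gamma H/16>\epsilon$.

An episode uses at most one arm. The probability that a given policy uses arm $j$ is the same in all instances.

**Change of measure.** We may assume that $N$ is an integer and that $n=2N+1\le T$. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the first $n$ episodes in the base instance and in instance $j$. Let $\mathcal G_j$ be the event that at least $N+1$ of the $n$ policies use arm $j$ with probability greater than $1/2$. Then $\mathbb P_j(\mathcal G_j)\ge1-\delta$.

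The events $\mathcal G_j$ are disjoint. So $\mathbb P_0(\mathcal G_j)\le1/2$ for all arms but at most one, and hence for at least $SA/12$ arms. For such an arm, let $T_j$ be its number of uses. The chain rule and data processing for relative entropy give
$$
\mathbb E_0[T_j]\;\mathrm{kl}\big(\tfrac12,\tfrac12+\gamma\big)\ge\mathrm{kl}\big(\tfrac12,1-\delta\big)\ge\tfrac12\log\frac1{4\delta}.
$$
Moreover,
$$\mathrm{kl}(\tfrac12,\tfrac12+\gamma)=-\tfrac12\log(1-4\gamma^2)\le\tfrac83\gamma^2=96\epsilon^2/H^2.$$
Summing over these arms and using $\sum_jT_j\le n$ gives $96\epsilon^2n/H^2\ge\frac{SA}{24}\log\frac1{4\delta}$. $\blacksquare$

### A.4 Supplementary Materials for Algorithm 2

*Proof of Theorem 3.* By Lemma 2(a), every interval always contains the true level, except with probability $4de^{-2\ell}\le\delta/4$. Work on this event.

Let $\Delta_t$ be the gap of the policy in episode $t$, and let $\xi_t=\min\{1,\sum_iN_i^tb(n_i^t)\}$. The optimistic value is at least $V^*$. The path sum between $\theta$ and the optimistic levels satisfies $\min\{1,\Phi\}\le4\xi_t$ on every trajectory. So Lemma 1 gives
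$$
\Delta_t\le8R\sqrt{\mathbb E_t\xi_t}.
$$

For each integer $j\ge1$, let $\mathcal T_j=\{t:\Delta_t>R2^{-j}\}$. Whether $t\in\mathcal T_j$ is determined before episode $t$. Apply Lemma 2(b) to $\xi_t\mathbb I\{t\in\mathcal T_j\}$ with $x=\ell+j$. The total failure probability over all $j$ is at most $\delta/4$.

If $\mathcal T_j$ has at least $k$ elements, summing over the first $k$ of them and using Lemma 3 gives
$$
\frac{k}{64\cdot4^j}\le6d(2\ell+\lambda)\lambda+2(\ell+j),\qquad\lambda=\log\Big(e+\frac{kH}{d\ell}\Big).
$$
Put $z=k/(d\ell4^j)$ and $\Lambda_j=\log(eH2^j)$. Then
$$z\lesssim\lambda+\lambda^2/\ell+\Lambda_j,\qquad \lambda\le2\Lambda_j+\log(1+z).$$
These imply $z\lesssim\Lambda_j^2+\log^2(1+z)$, hence $z\lesssim\Lambda_j^2$, and hence $\lambda\lesssim\Lambda_j$. Substituting back gives $k\lesssim d\,4^j\Lambda_j(\ell+\Lambda_j)$.

For a given $\epsilon$, choose $j\ge1$ with $2^{-j}\le\epsilon/R\le2^{1-j}$. Every $\epsilon$-mistake lies in $\mathcal T_j$, and the bound follows. $\blacksquare$

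### A.5 Proof of Theorem 4

We need a comparison that depends on the expected remaining cost rather than the largest possible cost. It is a version of the total variance argument (see, for example, Azar et al., 2017).

**Lemma 6.** *In the setting of Lemma 1, give each internal node a cost $k(v)\ge0$. Define $W=0$ on leaves and $W(v)=k(v)+Q_vW$ on internal nodes, where $Q_vW$ is the mean of $W$ under $Q_v$. Suppose $W\le Z$ everywhere, and let $u=\mathbb E_P\Phi$. Then the total cost of a path satisfies*
$$\mathbb E_P[\mathrm{cost}]\le\mathbb E_Q[\mathrm{cost}]+8Z\sqrt u+36Zu.$$

*Proof.* All sums below run over the internal nodes of the path. Let $\Delta_v=|P_vW-Q_vW|$, let $E=\mathbb E_P\sum_v\Delta_v$, and let $\sigma_v^2$ be the variance of $W$ under $P_v$.

Telescoping gives $\mathbb E_P\sum_v(W(v)-P_vW)=W(\text{root})=\mathbb E_Q[\mathrm{cost}]$. Therefore
$$\mathbb E_P[\mathrm{cost}]\le\mathbb E_Q[\mathrm{cost}]+E\le Z+E.$$
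Telescoping $W^2$ in the same way gives
$$
\mathbb E_P\sum_v\sigma_v^2\le\mathbb E_P\sum_v\big(W(v)^2-(P_vW)^2\big)\le2Z\,\mathbb E_P\sum_v\big(k(v)+\Delta_v\big)\le2Z(Z+2E).
$$
Next, apply the identity
$$Q_v-P_v=2\sqrt{P_v}\,(\sqrt{Q_v}-\sqrt{P_v})+(\sqrt{Q_v}-\sqrt{P_v})^2$$
to the function $W-P_vW$. This shows $\Delta_v\le2\sqrt{2\rho_v}\,\sigma_v+2Z\rho_v$. By Cauchy–Schwarz,
$$
E\le4\sqrt{uZ(Z+2E)}+2Zu\le4Z\sqrt u+\tfrac12E+18Zu .
$$
Hence $E\le8Z\sqrt u+36Zu$. $\blacksquare$

*Proof of Theorem 4.* Now $L=\log(4d/\delta)$, and the episode count follows as in Step 5 of Section A.2.2. Let $\hat\theta$ be the Stage 2 frequencies. By Lemma 5, Lemma 2(a) and a union bound over pairs, the following hold except with probability $(5+6d+2d)e^{-2L}\le\delta$:

- The set $\mathcal B$ is empty and $\alpha_\theta(\pi,c)\lesssim\eta$ for all $\pi\in\Pi$.
- Every ready pair has $\rho(\hat\theta_i,\theta_i)\le\eta c_i$.

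**Transfer between the two models.** Fix $\pi\in\Pi$, and let $\Phi$ be the path sum of $\pi^c$ between $\theta$ and $\hat\theta$. By (3), $\mathbb E^{\pi^c}_\vartheta\Phi\le\eta\,\alpha_\vartheta(\pi,c)$ for both $\vartheta\in\{\theta,\hat\theta\}$. Lemma 1, applied to the indicator of the alarm, then gives $\alpha_{\hat\theta}(\pi,c)\lesssim\eta$. So the mean of $\Phi$ is $O(\eta^2)$ in both models.

Call $\pi\in\Pi$ *$\beta$-optimal for $\vartheta$* if it satisfies the Bellman optimality equations of the penalized problem at every step and state. Always deferring has nonnegative penalized value. So under $\vartheta$, such a policy expects to advise at most $H/\beta$ more times from any step and state. Guarding can only reduce this number.

Let $\vartheta$ be one of the two models, let $\vartheta'$ be the other, and let $\pi$ be $\beta$-optimal for $\vartheta$. For an absolute constant $C_1\ge1$,
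$$
V^{\pi^c}_{\vartheta'}\ge V^\pi_\vartheta-C_1\eta H,\qquad J^{\pi^c}_{\vartheta'}\le J^\pi_\vartheta+C_1\eta H/\beta .\tag{10}
$$
The first bound follows from $V^{\pi^c}_\vartheta\ge V^\pi_\vartheta-H\alpha_\vartheta(\pi,c)$ and Lemma 1. The second is Lemma 6 with $Q$ given by $\vartheta$, $P$ given by $\vartheta'$, unit cost at adherence nodes, and $Z=H/\beta$. Take $\eta=\epsilon/(4C_1H)$.

**Penalties.** Let $v_\beta$ and $\hat v_\beta$ be the optimal penalized values under $\theta$ and $\hat\theta$. Applying (10) with $\vartheta=\theta$ gives
$$
v_\beta\le\hat v_\beta+2C_1\eta H.\tag{11}
$$
Output $\pi^c$, where $\pi$ is $\beta$-optimal for $\hat\theta$. By (10) with $\vartheta=\hat\theta$, its true penalized value is at least $\hat v_\beta-2C_1\eta H\ge v_\beta-\epsilon$.

**Budgets.** Fix $D>0$. Let $I_+$ be the set of $\beta>0$ for which some $\beta$-optimal policy for $\hat\theta$ satisfies $J^\pi_{\hat\theta}+C_1\eta H/\beta\ge D$. Define $I_-$ in the same way with $\le$.

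Both sets are closed in $(0,\infty)$, because $\Pi$ is finite and the optimality conditions are closed in $\beta$. Together they cover $(0,\infty)$. The set $I_+$ contains all small $\beta$. The set $I_-$ contains all large $\beta$, since $J^\pi_{\hat\theta}\le H/\beta$. By connectedness, some $\beta$ lies in both.

For this $\beta$, a mixture $\mu$ of two $\beta$-optimal policies for $\hat\theta$, drawn once at the start of the episode, satisfies
$$J^\mu_{\hat\theta}+C_1\eta H/\beta=D.$$
Output the corresponding mixture $\mu^c$ of guarded policies. By (10), $J^{\mu^c}\le D$. For any policy $\pi'$ with $J^{\pi'}\le D$, inequalities (11) and (10) give
$$
V^{\pi'}\le v_\beta+\beta D\le\hat v_\beta+\beta J^\mu_{\hat\theta}+3C_1\eta H=V^\mu_{\hat\theta}+3C_1\eta H\le V^{\mu^c}+\epsilon .\qquad\blacksquare
$$
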